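\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\T}{\boldsymbol{T}}
\newcommand{\Ad}{\overline{\mathrm{Ad}}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}

\begin{document}

\title{A Short Convergence Proof for a Guaranteed Performance SLAM
Observer under Bounded Motion and Matched Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence theorem for
Hashim's guaranteed performance observer for Simultaneous Localization
and Mapping (SLAM). One scalar differential inequality yields all four
conclusions of the theorem, each with an exponential rate, for all
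positive gains and all initial errors inside the prescribed symmetric
boundaries. As in the original, the measurements are noise-free and the
features are not collinear. Two conditions that the original argument
uses without stating them are made explicit: the vehicle's position and
velocity are bounded, and the pose correction and the bias update weight
the features in the same proportions. Counterexamples show that the
theorem is false if either condition is omitted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} that has neither a map nor an absolute
positioning signal must estimate its pose and its surroundings together.
This task, Simultaneous Localization and Mapping (SLAM), can be solved
only up to a rigid motion of the reference frame. A convergence proof
for a SLAM observer must therefore show both that the measurable errors
vanish and that the estimated frame stops drifting.

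Nonlinear SLAM observers on Lie groups were developed in
\cite{mahony,zlotnik}. Hashim \cite{hashim} combined this approach with
the prescribed performance functions of \cite{bechlioulis}. His
Theorem~1 asserts that (1) the transformed feature error decays
exponentially, (2) the feature error vanishes, (3) the velocity bias is
recovered, and (4) the pose error tends to a constant. The argument in
\cite{hashim} takes these items one at a time. It uses an energy
function, a lower bound on one gain, bounds on second derivatives, two
appeals to Barbalat's lemma, and a rank computation. It also leaves two
steps open. The bound on the derivative of the energy has no term in the
bias error, so it gives no rate, and item (4) is inferred from the
vanishing of a derivative, which does not imply convergence. The later
analysis of the observer without performance functions
\cite[Theorem~1]{hashimIMU} takes the same route, while
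\cite{hashimFusion} treats a different observer with additional sensors.
We know of no other proof of the theorem.

This note proves all four items at once. A single term is added to the
energy, and the sum $\VV$ is shown to satisfy
\[
\dot{\VV}\leq-\dot{\rho}^{2}-\sigma^{2}\VV/\rho^{2}
\]
where $\sigma>0$ and $\rho\geq1$ dominates the drift of the map. Hence
$\sqrt{\VV}+\sigma\ln\rho$ cannot increase, $\rho$ is bounded, and $\VV$
decays exponentially. The gain restriction, the second derivatives and
Barbalat's lemma are not needed, and no stability theorem is quoted.

The statement printed in \cite{hashim} is false when read literally, and
it is proved here with two amendments. First, the vehicle's position and
velocity are assumed bounded, as is usual in pose and bias estimation
\cite{hua,khosravian,chang}. Second, the weights $1/\alpha_{i}$ of the
bias update are also used in the pose correction, as the Lyapunov
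computation of \cite{hashim} presupposes. For equal $\alpha_{i}$, the
case simulated there, this only renames a gain. Counterexamples show
that neither amendment can be dropped.

Several ingredients are borrowed. Apart from one decaying term, the
energy is that of \cite{hashim}. Adding a product of state and parameter
errors is a standard device of adaptive control \cite{loria}. Its
closest use is by Chang \cite{chang}, for known landmarks, where the
frame cannot drift. Division by an auxiliary signal resembles
normalization in adaptive control \cite{ioannou}, and bounding the
length of a trajectory by a power of a Lyapunov function goes back to
\L{}ojasiewicz \cite{lojasiewicz}, see also \cite{bhat}. The step added
here is to divide the product term by $\rho^{2}$, so that one inequality
controls both the drift and the rate.

Section~\ref{sec:prelim} fixes the notation and
Section~\ref{sec:problem} states the problem.
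Section~\ref{sec:observer} recalls the observer and proves the theorem.
Section~\ref{sec:examples}, which the proof does not use, contains the
counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Math Notation}\label{sec:prelim}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$,
and $\I$ is the $3\times3$ identity. For $x,y\in\mathbb{R}^{3}$, let
$[x]_{\times}y=x\times y$. An attitude $R\in\mathbb{SO}(3)$, a position
$P\in\mathbb{R}^{3}$ and a velocity
$U=[\Omega^{\top},V^{\top}]^{\top}\in\mathbb{R}^{6}$ define
\begin{gather*}
\T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\mathbb{SE}(3),\qquad
[U]_{\wedge}=\begin{bmatrix}[\Omega]_{\times}&V\\0&0\end{bmatrix},\\
\Ad_{\T}=\begin{bmatrix}R&0\\{}[P]_{\times}R&R\end{bmatrix}.
\end{gather*}
These satisfy $[Rx]_{\times}R=R[x]_{\times}$,
$\Ad_{\T^{-1}}=\Ad_{\T}^{-1}$, and
\begin{equation}
\T[U]_{\wedge}\T^{-1}=[\Ad_{\T}U]_{\wedge}.\label{eq:Ad}
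\end{equation}
Vectors $e_{1},\ldots,e_{n}\in\mathbb{R}^{3}$ are stacked into
$e\in\mathbb{R}^{3n}$, and likewise for $E$ and $h$ below. The letters
$c$ and $C$ denote positive constants that may change from line to line.
They may depend on the data of the problem, including the initial
condition, but not on time.

\section{Problem Formulation}\label{sec:problem}

A vehicle with pose $\T$ moves among fixed features
$\p_{1},\ldots,\p_{n}\in\mathbb{R}^{3}$. Its kinematics and measurements
are
\begin{equation}
\dot{\T}=\T[U]_{\wedge},\quad U_{m}=U+b_{U},\quad
y_{i}=R^{\top}(\p_{i}-P)\label{eq:plant}
\end{equation}
where $b_{U}\in\mathbb{R}^{6}$ is an unknown constant. The velocity $U$
is measurable and locally bounded, and differential relations are meant
almost everywhere.

\begin{assum}\label{as:features}
Three of the features are not collinear.
\end{assum}

\begin{assum}\label{as:motion}
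$P$ and $U$ are bounded on $[0,\infty)$.
\end{assum}

Assumption~\ref{as:features} is that of \cite{hashim}.
Assumption~\ref{as:motion} is not stated there, but bounds on the motion
are needed where that proof bounds $\ddot{e}_{i}$ and where it inverts a
time-varying matrix in the limit.

Let $\hat{\T}$, with blocks $\hat{R}$ and $\hat{P}$, together with
$\hat{\p}_{i}$ and $\hat{b}_{U}$, be the estimates. The pose error
$\tilde{\T}=\hat{\T}\T^{-1}$ has blocks $\tilde{R}=\hat{R}R^{\top}$ and
$\tilde{P}=\hat{P}-\tilde{R}P$. The bias error is
$\tilde{b}_{U}=b_{U}-\hat{b}_{U}
=[\tilde{b}_{\Omega}^{\top},\tilde{b}_{V}^{\top}]^{\top}$,
and the feature errors are
\begin{equation}
e_{i}=\hat{\p}_{i}-z_{i},\qquad
z_{i}=\hat{R}y_{i}+\hat{P}=\tilde{R}\p_{i}+\tilde{P}.\label{eq:e}
\end{equation}
Define the $3\times6$ matrices
\begin{equation}
\begin{aligned}
G_{i}&=\big[-[z_{i}]_{\times},\ \I\big],\\
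H_{i}&=G_{i}\Ad_{\hat{\T}}=\hat{R}\big[-[y_{i}]_{\times},\ \I\big].
\end{aligned}\label{eq:GH}
\end{equation}

\section{Nonlinear Observer Analysis with Guaranteed Performance}
\label{sec:observer}

This section recalls the error transformation and the observer, and then
proves convergence.

\subsection{Guaranteed Performance}

Each component $e_{i,k}$, $k=1,2,3$, is required to satisfy
\begin{equation}
|e_{i,k}|<\delta_{i,k}\xi_{i,k}\label{eq:funnel}
\end{equation}
where
$\xi_{i,k}=(\xi_{i,k}^{0}-\xi_{i,k}^{\infty})\exp(-\ell_{i,k}t)
+\xi_{i,k}^{\infty}$,
with $\xi_{i,k}^{0}\geq\xi_{i,k}^{\infty}>0$ and
$\ell_{i,k},\delta_{i,k}>0$. The boundaries are symmetric, as in
\cite[Theorem~1]{hashim}. The transformed error of \cite{hashim} and its
derivative with respect to $e_{i,k}$ can then be written as
\begin{equation}
E_{i,k}=\operatorname{artanh}\frac{e_{i,k}}{\delta_{i,k}\xi_{i,k}},
\qquad
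\eta_{i,k}=\frac{\cosh^{2}E_{i,k}}{\delta_{i,k}\xi_{i,k}}.\label{eq:E}
\end{equation}
Thus $E$ is finite exactly when \eqref{eq:funnel} holds. Let
$\Lambda_{i}$ and $\mu_{i}$ be the diagonal matrices with entries
$\eta_{i,k}$ and $\dot{\xi}_{i,k}/\xi_{i,k}$, respectively. Put
$\ell=\min\ell_{i,k}$ and $\zeta=\exp(-\ell t)$. While \eqref{eq:funnel}
holds, the entries of $\mu_{i}e_{i}$ have modulus at most
$\delta_{i,k}|\dot{\xi}_{i,k}|$, and so
\begin{equation}
\dot{E}_{i}=\Lambda_{i}(\dot{e}_{i}-\mu_{i}e_{i}),\qquad
\|\mu_{i}e_{i}\|\leq C\zeta.\label{eq:Edot}
\end{equation}

\subsection{Nonlinear Observer Analysis}

With $u_{i}=\Lambda_{i}E_{i}$, the observer is
\begin{align}
\dot{\hat{\T}}&=\hat{\T}[U_{m}-\hat{b}_{U}-W_{U}]_{\wedge}
\label{eq:obsT}\\
\dot{\hat{\p}}_{i}&=-k_{p}(\Lambda_{i}+\Lambda_{i}^{-1})E_{i}
\label{eq:obsp}\\
\dot{\hat{b}}_{U}&=-\Gamma\sum_{i=1}^{n}\frac{1}{\alpha_{i}}
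H_{i}^{\top}u_{i}\label{eq:obsb}\\
W_{U}&=-\Ad_{\hat{\T}^{-1}}w,\qquad
w=k_{w}\sum_{i=1}^{n}\frac{1}{\alpha_{i}}G_{i}^{\top}u_{i}.
\label{eq:obsW}
\end{align}

\begin{rem}\label{rem:weights}
The correction printed in \cite{hashim} has
\begin{equation}
w=k_{w}\sum_{i=1}^{n}G_{i}^{\top}u_{i}\label{eq:printed}
\end{equation}
although the Lyapunov derivative displayed there contains the squares of
sums weighted by $1/\alpha_{i}$, as in \eqref{eq:obsW}. If all
$\alpha_{i}$ equal $\alpha$, then \eqref{eq:printed} is \eqref{eq:obsW}
with gain $\alpha k_{w}$, and Theorem~\ref{thm:main} applies to it. For
unequal $\alpha_{i}$, \eqref{eq:printed} can fail, see
Section~\ref{sec:examples}.
\end{rem}

\begin{thm}\label{thm:main}
Let the system \eqref{eq:plant} satisfy Assumptions~\ref{as:features}
and~\ref{as:motion}. In the observer \eqref{eq:obsT}--\eqref{eq:obsW},
let $k_{p}$, $k_{w}$ and $\alpha_{1},\ldots,\alpha_{n}$ be any positive
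numbers, and let $\Gamma$ be a positive number or a symmetric positive
definite matrix. For every initial estimate with $E(0)$ finite, the
solution exists and obeys \eqref{eq:funnel} for all $t\geq0$. Moreover,
(1) $E\to0$, (2) $e\to0$, (3) $\tilde{b}_{U}\to0$, and (4)
$\tilde{R}\to R_{c}$ and $\tilde{P}\to P_{c}$ for some constant
$R_{c}\in\mathbb{SO}(3)$ and $P_{c}\in\mathbb{R}^{3}$. In each case the
distance to the limit is at most $C\exp(-ct)$, where $C$ and $c$ may
depend on the initial condition.
\end{thm}

\begin{proof}
Put $h_{i}=H_{i}\tilde{b}_{U}$. By \eqref{eq:plant}, \eqref{eq:obsT} and
\eqref{eq:Ad},
\begin{equation}
\dot{\tilde{\T}}=\hat{\T}[\tilde{b}_{U}-W_{U}]_{\wedge}\T^{-1}
=[\Ad_{\hat{\T}}\tilde{b}_{U}+w]_{\wedge}\tilde{\T}.\label{eq:Tdot}
\end{equation}
Multiplying by $[\p_{i}^{\top},1]^{\top}$ gives
$\dot{z}_{i}=h_{i}+G_{i}w$, that is,
\begin{equation}
\dot{e}_{i}=\dot{\hat{\p}}_{i}-h_{i}-G_{i}w.\label{eq:edot}
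\end{equation}

\emph{Step 1: the energy.} On the maximal interval of existence, let
\[
\LL=\sum_{i=1}^{n}\frac{\|E_{i}\|^{2}}{2\alpha_{i}}
+\frac{1}{2}\tilde{b}_{U}^{\top}\Gamma^{-1}\tilde{b}_{U}
+\kappa\zeta^{2}.
\]
Differentiate using \eqref{eq:Edot}, \eqref{eq:edot} and
\eqref{eq:obsp}--\eqref{eq:obsW}. The terms $u_{i}^{\top}h_{i}$ cancel,
leaving
\begin{align*}
\dot{\LL}={}&-\sum_{i=1}^{n}\frac{1}{\alpha_{i}}
\big(k_{p}\|E_{i}\|^{2}+k_{p}\|u_{i}\|^{2}
+u_{i}^{\top}\mu_{i}e_{i}\big)\\
&-\|w\|^{2}/k_{w}-2\ell\kappa\zeta^{2}.
\end{align*}
Completing the square,
$k_{p}\|u_{i}\|^{2}+u_{i}^{\top}\mu_{i}e_{i}
\geq-\|\mu_{i}e_{i}\|^{2}/(4k_{p})\geq-C\zeta^{2}$.
Hence, for a large enough constant $\kappa>0$,
\begin{equation}
\dot{\LL}\leq-cq^{2},\qquad
q=\big(\|E\|^{2}+\|w\|^{2}+\zeta^{2}\big)^{1/2}.\label{eq:Ldot}
\end{equation}
So $E$ and $\tilde{b}_{U}$ are bounded. By \eqref{eq:E}, the error $e$
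is bounded and stays away from the boundaries \eqref{eq:funnel}, the
matrices $\Lambda_{i}$ and $\Lambda_{i}^{-1}$ are bounded, and
\begin{equation}
\|e_{i}\|+\|u_{i}\|+\|\dot{\hat{\p}}_{i}\|\leq C\|E\|\leq Cq.
\label{eq:small}
\end{equation}
In particular, $\hat{\p}_{i}$ and
$\hat{P}=\hat{\p}_{1}-e_{1}-\hat{R}y_{1}$ cannot escape in finite time,
so the solution exists for all $t\geq0$.

\emph{Step 2: the product term.} We first check that
\begin{equation}
\|\tilde{b}_{U}\|\leq C\|h\|,\qquad
\|\dot{h}\|\leq C(\|h\|+q).\label{eq:h}
\end{equation}
By Assumption~\ref{as:motion}, $y_{i}$, $H_{i}$ and
$\dot{y}_{i}=-\Omega\times y_{i}-V$ are bounded. We have
$\|h_{i}-h_{1}\|=\|(R\tilde{b}_{\Omega})\times(\p_{i}-\p_{1})\|$, and
two of the fixed vectors $\p_{i}-\p_{1}$ are independent. Thus
$\|\tilde{b}_{\Omega}\|\leq C\|h\|$, and
$\|\tilde{b}_{V}\|\leq\|h_{1}\|+\|y_{1}\|\|\tilde{b}_{\Omega}\|$
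completes the first bound. Next,
$\dot{\hat{R}}=\hat{R}[\Omega+\tilde{b}_{\Omega}-W_{\Omega}]_{\times}$,
where the angular part $W_{\Omega}$ of $W_{U}$ has norm at most $\|w\|$.
Therefore $\|\dot{H}_{i}\|\leq C(1+q)$, and \eqref{eq:obsb} and
\eqref{eq:small} give $\|\dot{h}\|\leq C(1+q)\|\tilde{b}_{U}\|+Cq$.
Since $\tilde{b}_{U}$ is bounded, the second bound follows from the
first.

Now define
\[
\rho(t)=1+\int_{0}^{t}q\,d\tau,\qquad N=\frac{e^{\top}h}{\rho^{2}}.
\]
Integrating \eqref{eq:small} gives
$\|z_{i}\|=\|\hat{\p}_{i}-e_{i}\|\leq C\rho$, so \eqref{eq:edot} implies
$\|\dot{e}+h\|\leq C\rho q$. Together with \eqref{eq:h},
$\|e\|\leq C\min\{1,q\}$ and $\rho\geq1$, this yields
\begin{align*}
\rho^{2}\dot{N}
&=-\|h\|^{2}+(\dot{e}+h)^{\top}h+e^{\top}\dot{h}
-\frac{2q}{\rho}\,e^{\top}h\\
&\leq-\|h\|^{2}+C\rho q\|h\|+Cq^{2}\\
&\leq-\tfrac{1}{2}\|h\|^{2}+C\rho^{2}q^{2}.
\end{align*}
Also $|N|\leq C\|E\|\|\tilde{b}_{U}\|\leq C\LL$, and
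$\LL\leq C(q^{2}+\|h\|^{2})$ by \eqref{eq:h}. For a large enough
constant $K$, the function $\VV=K\LL+N$ therefore satisfies
$0<\LL\leq\VV\leq C(q^{2}+\|h\|^{2})$ and, by \eqref{eq:Ldot},
\begin{equation}
\dot{\VV}\leq-2q^{2}-\frac{\|h\|^{2}}{2\rho^{2}}
\leq-\dot{\rho}^{2}-\frac{\sigma^{2}\VV}{\rho^{2}}\label{eq:key}
\end{equation}
for some constant $\sigma>0$.

\emph{Step 3: convergence.} The right side of \eqref{eq:key} is at most
$-2\sigma\sqrt{\VV}\dot{\rho}/\rho$, so
\[
\frac{d}{dt}\big(\sqrt{\VV}+\sigma\ln\rho\big)\leq0.
\]
Hence $\rho$ is bounded, and \eqref{eq:key} gives $\dot{\VV}\leq-c\VV$.
Thus $E$, $\tilde{b}_{U}$ and, by \eqref{eq:small}, $e$ decay
exponentially, which proves (1)--(3). As $\|z_{i}\|\leq C\rho$ is now
bounded, so are $G_{i}$, $\hat{P}$ and $\tilde{P}$, by \eqref{eq:e}.
Then \eqref{eq:Tdot} gives
$\|\dot{\tilde{\T}}\|\leq C(\|\tilde{b}_{U}\|+\|E\|)\leq C\exp(-ct)$.
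Integrating, $\tilde{\T}$ converges exponentially to a point of the
closed set $\mathbb{SE}(3)$, which proves (4).
\end{proof}

\section{Counterexamples}\label{sec:examples}

This section shows that the matching of weights, the bound on $P$ and
the bound on $U$ are each needed. All three examples use the observer
exactly as printed in \cite{hashim} and meet the hypotheses of its
Theorem~1.

\begin{prop}
Let $w$ be given by \eqref{eq:printed}. In each of the following cases
there are positive gains, three noncollinear features, a smooth motion
and an initial estimate with $E(0)$ finite such that
$\tilde{b}_{U}\not\to0$:
\begin{enumerate}
\item[(a)] $P$ and $U$ are bounded, but the $\alpha_{i}$ are unequal;
\item[(b)] the $\alpha_{i}$ are equal and $U$ is bounded, but $P$ is
not;
\item[(c)] the $\alpha_{i}$ are equal and $P$ is bounded, but $U$ is
not.
\end{enumerate}
In (a) and (b), moreover, $E$ does not decay exponentially and
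$\|\tilde{P}\|\to\infty$.
\end{prop}

\begin{proof}
Identify the horizontal plane with $\mathbb{C}$, where $\jj^{2}=-1$, and
write $(\omega,v_{1}+\jj v_{2})$ for
$[0,0,\omega,v_{1},v_{2},0]^{\top}$. Take
$k_{p}=\Gamma=\delta_{i,k}=1$, $k_{w}=1/3$,
$\xi_{i,k}=\xi=1+\exp(-t)$, and
\[
\p_{1}=-5\jj,\qquad\p_{2}=1+4\jj,\qquad\p_{3}=-1+4\jj.
\]
Let $(\alpha_{1},\alpha_{2},\alpha_{3})$ be $(9/7,9,9)$ in (a) and
$(3,3,3)$ otherwise. Then $\sum\alpha_{i}^{-1}=1$, and
$m=\sum\alpha_{i}^{-1}\operatorname{Im}\p_{i}$ equals $-3$ in (a) and
$1$ otherwise.

\emph{Cases (a) and (b).} We prescribe the error and solve for the
motion. It suffices to work on $[t_{0},\infty)$ with $t_{0}$ large,
since a shift of time changes only $\xi_{i,k}^{0}$. Let $x=t^{-1/2}$ in
(a) and $x=t^{-1}$ in (b), and put $\varepsilon=\xi\tanh x$,
$\eta=\xi^{-1}\cosh^{2}x$ and $u=\eta x$. We seek a solution in which
$R=\hat{R}$ is the rotation by an angle $\theta$ about the vertical axis
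and
\begin{gather*}
\hat{P}=X+\jj Y,\qquad P=\hat{P}-s,\\
\hat{\p}_{i}=\p_{i}+s+\varepsilon,\qquad
\tilde{b}_{U}=\big(u,\,r\exp(-\jj\theta)\big)
\end{gather*}
with $X,Y,s$ real and $r$ complex. Then $\tilde{R}=\I$, $\tilde{P}=s$,
$E_{i}=x$, $u_{i}=u$, and
\begin{gather*}
w=(-u,u),\qquad\Ad_{\hat{\T}}\tilde{b}_{U}=(u,\,r-\jj u\hat{P}),\\
H_{i}^{\top}u_{i}
=\big(u(Y-\operatorname{Im}\p_{i}),\,u\exp(-\jj\theta)\big).
\end{gather*}
Define $U$ by \eqref{eq:plant}. The observer equations, in the form
\eqref{eq:obsp}, \eqref{eq:Tdot} and \eqref{eq:obsb}, become
\begin{equation}
\begin{aligned}
\dot{s}&=-(\eta+\eta^{-1})x-\dot{\varepsilon},&
r&=\dot{s}-u+\jj u\hat{P},\\
\dot{u}&=u(Y-m),&\dot{r}&=\jj\dot{\theta}r+u.
\end{aligned}\label{eq:planar}
\end{equation}
The two equations on the left define $s$ and $Y=m+\dot{u}/u$. Put
$f=\dot{s}-u(1+Y)$. As $t\to\infty$,
\begin{gather*}
u=x+O(x^{3}),\qquad\dot{s}=-2x+O(t^{-3/2}),\\
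f=-(3+m)x+O(t^{-3/2}).
\end{gather*}
These functions are analytic in $(t^{-1/2},\exp(-t))$ near the origin,
so the expansions may be differentiated. In both cases $f$ and
$\dot{u}/u$ are $O(t^{-1})$, while $uf$, $\dot{f}$ and $\dot{Y}$ are
$O(t^{-2})$. For large $t$ set
\[
g=-\Big(16-f^{2}-2\int_{t}^{\infty}uf\,d\tau\Big)^{1/2},
\]
$r=f+\jj g$ and $X=g/u$. The upper right equation of \eqref{eq:planar}
then holds. Since $\frac{d}{dt}|r|^{2}=2uf$, the number
$(\dot{r}-u)/(\jj r)$ is real, and taking it as $\dot{\theta}$ solves
the remaining equation.

Now $g=-4+O(t^{-1})$ and $\dot{g}=(uf-f\dot{f})/g=O(t^{-2})$. Hence
$X=-4/x+O(1)$, and $\dot{X}=\dot{g}/u-X\dot{u}/u$ is bounded. So are
$Y$, $\dot{Y}$, $\dot{s}$ and $\dot{\theta}$, and therefore $U$. In (a),
both $X$ and $s$ equal $-4\sqrt{t}+O(1)$, so $P$ is bounded. In (b),
$X=-4t+O(1)$ and $s=-2\ln t+O(1)$. In both cases $\|E_{i}\|=x$,
$\|\tilde{b}_{V}\|=|r|\to4$ and $\|\tilde{P}\|=|s|\to\infty$.

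\emph{Case (c).} Let $P=0$ and let $R$ be the rotation by
$\theta=\nu(\exp(t)-1)$ about the vertical axis, where $\nu>0$. Fix an
initial estimate with $E(0)$ finite and
$\tilde{b}_{V}(0)=[1,0,0]^{\top}$. Step~1 of the proof of
Theorem~\ref{thm:main} applies by Remark~\ref{rem:weights} and uses no
bound on $U$. It bounds $E$, $\tilde{b}_{U}$ and $\dot{\hat{\p}}_{i}$
independently of $\nu$, so $\|z_{i}\|+\|w\|\leq C(1+t)$. By
\eqref{eq:Edot}, \eqref{eq:Tdot} and \eqref{eq:edot}, the horizontal
part $F$ of $\frac{1}{3}\tilde{R}^{\top}\sum u_{i}$ satisfies
$|F|+|\dot{F}|\leq C(1+t)^{2}$, with $C$ independent of $\nu$. By
\eqref{eq:obsb}, the horizontal part $\beta$ of $\tilde{b}_{V}$ obeys
\[
\dot{\beta}=F\exp(-\jj\theta)
=\frac{\jj}{\nu}F\exp(-t)\frac{d}{dt}\exp(-\jj\theta).
\]
Integration by parts gives $|\beta(t)-1|\leq C/\nu$ for all $t\geq0$.
For large $\nu$, therefore, $\tilde{b}_{V}\not\to0$.
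\end{proof}

\section{Conclusion}\label{sec:conclusion}

For noncollinear features, bounded motion and matched weights, the four
convergence properties of the guaranteed performance SLAM observer
follow from the single inequality \eqref{eq:key}. They hold with
exponential rates, for all positive gains and all initial errors inside
the prescribed boundaries. The conditions on the motion and the weights
are absent from the original statement, and the counterexamples show
that they cannot be omitted.

\end{document}
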